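# The Limits of Feature Highlighting for Agents Who Ignore Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that highlights $k$ of $d$ features communicates through the values it shows and through its choice of what to show. We ask how much can reach a decision-maker who ignores this choice but may hold any prior whatsoever. We work in the model of Guo and Spiess (2026), with squared recovery loss, independent binary features whose means have a limiting distribution, and $k/d\to\alpha$. For an agent who imputes the most likely completion, we find the exact limit of the smallest risk per feature over all priors and policies. For a naive agent who reports posterior means, this limit and its square bound the smallest risk from above and below. For either agent, risk can vanish if and only if $\alpha$ is at least the average probability of the rarer feature value. With fair bits this threshold is $1/2$, while a sophisticated agent needs only about $0.227$. At low bandwidth the gap closes: with fair bits and $\alpha\le 0.01$, a naive agent with a suitably wrong prior asymptotically matches the best sophisticated agent.

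## 1 Introduction

A decision-maker who sees a few highlighted features of a case has to fill in the rest. Guo and Spiess (2026) distinguish a *sophisticated* agent, who accounts for how the features were picked, from a *naive* agent, who conditions only on their values. For independent binary features, they compute the limiting risk of both agents under a greedy rule that highlights surprises. They leave agents who rely on stereotypes or hold wrong beliefs to future work.

In this article, we determine how far these risks can be lowered without teaching the agent to reason about selection. The question arises because wrong beliefs can help. An agent who wrongly takes certain features to be almost always unremarkable acts as if she had understood why they were left out. In fact, with identically distributed features, a wrong product prior removes the entire gap between the two agents under the greedy rule. Correlated priors can do much more, since they let one highlighted feature change the forecast of all others. One might therefore expect that some prior can always stand in for sophistication.

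We show that this is false, and we measure the shortfall. Our main result gives the exact asymptotic risk of the best combination of prior and policy for a *stereotyping* agent, who imputes her most likely completion of the highlighted values. It covers independent binary features with any limiting distribution of means. The same number is the best absolute forecast error of a naive agent. It is positive precisely when the bandwidth is too small to show every surprise.

For identically distributed features, the result has a simple reading. The optimal risks of the stereotyping and the sophisticated agent are governed by two entropy equations that differ by one bit per highlighted feature. The sophisticated agent learns from both the position and the value of a highlight. The best stereotyping agent learns as much as positions alone can carry. With fair bits and a quarter of the features highlighted, her risk per feature is $0.032$. This is well below the $0.125$ of a sophisticated agent under the greedy rule, but the best sophisticated risk is zero.

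A naive agent can average over several stereotypes, and this sometimes recovers the missing bit. For fair bits and a bandwidth of at most one percent, we construct a mixture of three simple models under which she attains the sophisticated optimum. We do not determine her exact risk under squared loss at intermediate bandwidths.

The main difficulty is the lower bound, which must hold for arbitrarily correlated priors on $2^d$ instances. We obtain it from an algebraic counting lemma that rewrites each approximately recovered instance as a short list of its surprises and a label.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the lower bound. Section 5 derives the exact limits and compares the agents. Section 6 considers dependent features and Section 7 concludes. Proofs are collected at the end.

## 2 Related Literature

### 2.1 Highlighting and the Neglect of Selection

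We build on the asymptotic analysis of Guo and Spiess (2026, Theorem 2) and take up the extensions in their Sections 8.2 and 8.4. Their stereotyping rule is motivated by Bordalo et al. (2016). Enke (2020) documents the neglect of selection experimentally.

### 2.2 Machine Teaching and Extremal Set Theory

A stereotyping agent is a preference-based learner in the sense of Gao et al. (2017). The closest lower bound is that of Samei et al. (2012). They use polynomials to show that a class of recursive teaching dimension $k$ on $d$ points has at most $\sum_{i\le k}\binom di$ members. For fair bits, this is our Theorem 1(ii). Kirkpatrick et al. (2019) show that collusion-free teaching of the full cube takes $\lceil d/2\rceil$ examples, and Simon and Telle (2023) study learners whose likelihoods can also be designed. These results concern exact recovery. We obtain the whole trade-off between bandwidth and errors, for features with unequal means.

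Our counting lemma combines the polynomials of Samei et al. with a second family of polynomials. That family comes from the resultant proof (Blokhuis, 1990) of the set-pair inequality of Bollobás (1965) and Frankl (1982).

### 2.3 Implicit Communication

Gossner et al. (2006) and Cuff and Zhao (2011) study actions that also serve as messages, and our constructions use their block coding method. Our sophisticated benchmark, Proposition 1, is essentially an evaluation of Theorem 4.1 of Cuff and Zhao; we include a direct proof. Their bound for restricted receivers requires the receiver to predict in sequence, which a stereotyping agent need not do. The idea of turning a sequential predictor into a teaching order appears in Doliwa et al. (2014).

## 3 A Model of Highlighting with Arbitrary Priors

An instance is a random vector $X\in\{0,1\}^d$ with means $p_i=\mathbb E[X_i]$. We relabel values so that $p_i\le 1/2$, and we call a one a *surprise*. We write $|x|$ for the number of ones in $x$.

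**Policies and loss.** A policy $\sigma$ maps each instance $x$ to a set $I\subseteq[d]$ with $|I|\le k$. The agent sees the message $(I,x_I)$, takes an action $a\in\mathbb R^d$, and loses $\|a-x\|_2^2$. Risk is expected loss under the true distribution.

**Belief formation.** We consider three agents.

- *Sophisticated.* The action is $\mathbb E[X\mid X_I,\ \sigma(X)=I]$.
- *Naive, with prior $Q$.* The action is $m_Q(I,x_I)=\mathbb E_Q[X\mid X_I=x_I]$. Here $Q$ is any distribution on $\{0,1\}^d$ that gives positive probability to the values shown in each message sent.
- *Stereotyping, with ranking $\prec$.* Given a total order $\prec$ on $\{0,1\}^d$, the action is the first instance $z_\prec(I,x_I)$ that agrees with $x$ on $I$. Her loss is the number of features she gets wrong.

The last agent picks the posterior mode under some prior and breaks ties in a fixed order. For independent fair bits, every ranking is a tie-breaking rule for the *correct* prior.

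**Design objective.** Let $V_d^S$, $V_d^N$ and $V_d^T$ be the infimum of risk divided by $d$ for the three agents. The infimum runs over policies, and also over priors for $V_d^N$ and over rankings for $V_d^T$. A lower bound on $V_d^N$ or $V_d^T$ therefore applies whatever the agent believes. The sophisticated action is the best function of the message, so $V_d^S\le V_d^N$.

**Example 1 (A wrong prior can imitate sophistication).** Let the features be i.i.d. Bernoulli$(p)$ and let $k/d\to\alpha<p$. The greedy rule highlights the first $k$ ones. Guo and Spiess show that the sophisticated risk per feature tends to $(p-\alpha)(1-p)$, and that a naive agent with the correct prior loses an additional $\alpha p(1-p)$.

Now give the naive agent a product prior with mean $\varepsilon$ on the first $\lfloor\alpha d/p\rfloor$ features and mean $p$ on the rest. Up to $o(d)$ exceptions, the highlights are the ones in this initial segment. As $\varepsilon\to0$, her limiting risk becomes $(1-\alpha/p)\,p(1-p)=(p-\alpha)(1-p)$.

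The following lemma lets us treat the two agents who ignore selection together.

**Lemma 1 (Naive forecasts are averages of stereotypes).** *For every distribution of $X$,*
$$\inf_{Q,\sigma}\frac1d\,\mathbb E\|m_Q-X\|_1=V_d^T\qquad\text{and}\qquad (V_d^T)^2\le V_d^N\le V_d^T .$$

**Notation.** Logarithms are to base two, $H$ is entropy, and $h$ is the binary entropy function. Let
$$g(a,b)=(a+b)\,h\!\left(\frac a{a+b}\right),\qquad g(0,0)=0.$$
This function is concave and homogeneous of degree one, and it is strictly increasing in $b$ when $a>0$. We have $\log\binom{k+j}{k}\le g(k,j)$, with equality up to $O(\log(k+j+1))$.

## 4 A Lower Bound for Every Prior

With $k$ highlights there are $\sum_{i\le k}2^i\binom di$ messages. A ranking cannot make independent use of all of them. If it answers one message with an instance that also fits a second message, then its answer to the second message must rank at least as early. The next lemma turns this consistency requirement into a count.

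**Lemma 2 (Counting approximately recovered instances).** *Fix a ranking, a policy with bandwidth $k$, and an integer $j\ge0$. Let $\mathcal X_j$ be the set of instances at which the stereotyping agent makes exactly $j$ errors. There is an injective map $x\mapsto(N(x),\lambda(x))$ on $\mathcal X_j$ with*
$$N(x)\subseteq\{i:x_i=1\},\qquad |N(x)|\le k+j,\qquad \lambda(x)\in\Big\{1,\dots,\tbinom{k+j}{k}\Big\}.$$

The policy may highlight zeros, and the agent may err anywhere. Even so, each instance is identified by at most $k+j$ of its own surprises and a label whose range does not depend on $d$. Taking entropies gives the lower bound.

**Theorem 1 (Lower bound for all rankings).** *Fix any ranking and any policy with bandwidth $k$, and let $r$ be the stereotyping agent's expected number of errors.*

*(i) For every distribution of $X$ and every $t\in(0,1/2]$, with $s_i=\min(p_i,t)$,*
$$H(X)\le\sum_i h(s_i)+h'(t)\Big(k+r-\sum_i s_i\Big)+g(k,r)+\log(d+1).$$

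*(ii) If the features are independent, the agent recovers $X$ exactly with probability at most $\mathbb P(|X|\le k)$. Equality holds when instances are ranked by their number of ones and the policy highlights as many surprises as it can.*

Part (ii) says that, for exact recovery of independent features, no ranking and no policy improve on highlighting surprises. Once errors are tolerated, much better schemes exist, and part (i) turns out to describe the best of them.

## 5 Asymptotic Analysis for Independent Features

**Assumption 1 (Independent features and proportional bandwidth).** For each $d$ the features are independent. As $d\to\infty$, the empirical distribution of their means converges weakly to a distribution $F$ on $[0,1/2]$, and $k/d\to\alpha\in(0,1)$.

Let $\bar p=\int p\,dF(p)$ be the limiting frequency of surprises. For $t\in[0,1/2]$, define
$$\nu(t)=\int\min(p,t)\,dF(p),\qquad \rho(t)=\int\big[h(p)-h(\min(p,t))\big]\,dF(p).$$
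These trace out Shannon's rate–distortion curve: $\rho(t)$ bits per feature describe an instance up to a fraction $\nu(t)$ of errors.

### 5.1 The Exact Risk Under Stereotyping

**Theorem 2 (Optimal asymptotic risk).** *Under Assumption 1, $V_d^T$ converges to a limit $D^*$.*

*(i) If $\alpha\ge\bar p$, then $D^*=0$.*

*(ii) If $\alpha<\bar p$, then $D^*=\nu(t^*)-\alpha>0$, where $t^*$ is the unique solution with $\nu(t^*)>\alpha$ of*
$$\rho(t^*)=g\big(\alpha,\ \nu(t^*)-\alpha\big).\tag{1}$$

*Proof sketch.* The lower bound is Theorem 1(i) at $t=t^*$. For the construction, split the features into blocks of length $n$. The agent enters each block with a guess that is wrong on about $\nu n$ features, and the algorithm corrects $\alpha n$ of these errors. Its choice of which errors to correct carries $n\,g(\alpha,\nu-\alpha)$ bits. By (1), this is just enough to specify the guess for the next block. A lexicographic ranking makes the agent follow these guesses without reasoning about selection. ∎

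Combining Theorem 2 with Lemma 1 gives the result for naive agents.

**Corollary 1 (Naive agents with arbitrary priors).** *Under Assumption 1, the smallest absolute error per feature of a naive agent, over all priors and policies, converges to $D^*$. Under squared loss,*
$$(D^*)^2\le\liminf_d V_d^N\le\limsup_d V_d^N\le D^*.$$
*In particular, $V_d^N\to0$ if and only if $\alpha\ge\bar p$.*

### 5.2 Comparison with Sophisticated Updating

Let the features be i.i.d. Bernoulli$(p)$ with $0<p\le1/2$. For $\alpha<p$, equation (1) gives $D^*=(1-\alpha)\delta_T$, where $\delta_T\in(0,1/2)$ solves
$$h(\alpha)+(1-\alpha)h(\delta_T)=h(p).\tag{2}$$
Let $\alpha_S\in(0,p)$ solve $h(\alpha_S)+\alpha_S=h(p)$. For $\alpha\le\alpha_S$, let $\delta_S\in[0,1/2)$ solve
$$h(\alpha)+\alpha+(1-\alpha)h(\delta_S)=h(p).\tag{3}$$

**Proposition 1 (Sophisticated benchmark).** *For i.i.d. Bernoulli$(p)$ features and $k/d\to\alpha\in(0,1)$, $V_d^S$ converges to $(1-\alpha)\delta_S(1-\delta_S)$ if $\alpha\le\alpha_S$, and to zero otherwise. For every $\alpha<p$, this limit is strictly below the greedy risk $(p-\alpha)(1-p)$.*

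Equations (2) and (3) differ only in the term $\alpha$, which is one bit per highlighted feature. On the interval $\alpha_S\le\alpha<p$, sophistication permits vanishing risk, while no prior does so for an agent who ignores selection. For fair bits, $\alpha_S\approx0.227$. Table 1 evaluates the formulas in that case.

**Table 1.** Limiting risk per feature for independent fair bits. The two greedy columns are from Guo and Spiess (2026) and use the correct prior.

| $\alpha$ | Greedy, naive | Greedy, sophisticated | Optimal, stereotyping | Optimal, sophisticated |
|---|---|---|---|---|
| 0.01 | 0.2475 | 0.245 | 0.340 | 0.220 |
| 0.10 | 0.2250 | 0.200 | 0.128 | 0.083 |
| 0.25 | 0.1875 | 0.125 | 0.032 | 0 |
| 0.40 | 0.1500 | 0.050 | 0.003 | 0 |
| 0.50 | 0.1250 | 0 | 0 | 0 |

The stereotyping agent does poorly in the first row because her forecasts are always zero or one. A naive agent can hedge.

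### 5.3 A Prior That Replaces Sophistication

The separation between naive and sophisticated agents does not hold at every bandwidth.

**Theorem 3 (No cost of naive updating at low bandwidth).** *Let the features be independent fair bits and let $k/d\to\alpha\in(0,1)$. Suppose that $h(\alpha)\le(1-\alpha)\big(1-h(1/3)\big)$, which holds for all $\alpha\le0.01$. Then*
$$\lim_d V_d^N=\lim_d V_d^S=(1-\alpha)\,\delta_S(1-\delta_S).$$

The prior is an equal mixture of three models. In each block, one model expects zeros and so reacts to the highlighted ones. A second expects ones and reacts to the highlighted zeros. The third makes a forecast from what it saw in the two preceding blocks. The roles rotate from block to block, so the mixture uses both positions and values. Only one model in three forecasts any given block, which keeps the posterior mean between $1/3$ and $2/3$. The condition on $\alpha$ says that the optimal sophisticated forecasts lie in this range.

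## 6 Extensions to Dependent Features

Theorem 1(i) does not assume independence, and this has two immediate consequences.

First, the lower bounds in Theorem 2 and Corollary 1 remain valid for dependent features with $\sum_i h(p_i)-H(X)=o(d)$. Their proofs use independence only to evaluate $H(X)/d$.

Second, for any distribution and $0<k+r\le d/2$, take $t=(k+r)/d$. Since $h(s)-h'(t)s$ is largest at $s=t$, we obtain
$$H(X)\le d\,h\!\left(\frac{k+r}d\right)+g(k,r)+\log(d+1).$$
So if $k/d\to\alpha<1/2$, a naive or stereotyping agent can have vanishing risk per feature only if $H(X)\le h(\alpha)d+o(d)$.

## 7 Conclusion

For independent binary features, an agent who ignores selection can gain a great deal from the right beliefs. She still cannot reach vanishing risk until the bandwidth covers the surprises. The priors that attain our bounds are elaborate, and we offer them as evidence of tightness rather than as descriptions of behavior. The main question left open is the exact limit of $V_d^N$ under squared loss outside the cases covered by Theorem 3 and by $\alpha\ge\bar p$.

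## Proofs

### Proof of Lemma 1

We use the standard random-ranking representation of conditional probabilities (Yellott, 1977). Give each $z$ with $Q(z)>0$ an independent exponential clock of rate $Q(z)$. Rank these instances by their clock times and put all others last. The first member of any set $C$ with $Q(C)>0$ has distribution $Q(\cdot\mid C)$. Hence $m_Q(I,x_I)=\mathbb E_\prec[z_\prec(I,x_I)]$.

For fixed $x$, each coordinate of $z_\prec-x$ is either always nonnegative or always nonpositive. So $\|m_Q-x\|_1=\mathbb E_\prec\|z_\prec-x\|_1$. Averaging over $X$ gives $\mathbb E\|m_Q-X\|_1\ge dV_d^T$. Jensen's inequality then gives $\frac1d\mathbb E\|m_Q-X\|_2^2\ge(V_d^T)^2$.

Conversely, given a ranking, let $Q(z)\propto\varepsilon^{\operatorname{rank}(z)}$. As $\varepsilon\to0$, we have $m_Q\to z_\prec$ at every message. This gives both upper bounds. ∎

### Proof of Lemma 2

For $x\in\mathcal X_j$, let $I_x=\sigma(x)$, let $z_x$ be the agent's action, and let $E_x$ be the set on which $z_x$ and $x$ differ. Then $|E_x|=j$ and $E_x\cap I_x=\emptyset$.

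**Step 1: polynomials.** Regard the indices $1,\dots,d$ as real numbers. For $c\in\mathbb R^j$, let $q_c(s)=s^j+c_1s^{j-1}+\dots+c_j$, with $q_c\equiv1$ if $j=0$. Define $c(x)$ by $q_{c(x)}(s)=\prod_{e\in E_x}(s-e)$. For $(y,c)\in\mathbb R^d\times\mathbb R^j$, set
$$f_x(y,c)=\prod_{i\in I_x\cup E_x}(y_i+x_i-1)\ \cdot\ \prod_{i\in I_x}q_c(i).$$
For $x'\in\mathcal X_j$, the value $f_x(x',c(x'))$ is nonzero if and only if both of the following hold:

- (a) $x'$ agrees with $x$ on $I_x\cup E_x$;
- (b) $E_{x'}\cap I_x=\emptyset$.

Both hold when $x'=x$.

**Step 2: triangularity.** Suppose (a) and (b) hold. On $I_x$, the vector $z_{x'}$ agrees with $x'$ by (b), and hence with $x$ by (a). Since $z_x$ is the first instance with this property, $z_x\preceq z_{x'}$.

If $z_x=z_{x'}$, then (a) gives $E_x\subseteq E_{x'}$. Both sets have size $j$, so they are equal, and $x'=x$. Thus a nonzero value with $x'\ne x$ forces $z_x\prec z_{x'}$.

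Sort $\mathcal X_j$ by the rank of $z_x$, breaking ties arbitrarily. The matrix $[f_x(x',c(x'))]_{x,x'}$ is then triangular with nonzero diagonal, so it has rank $|\mathcal X_j|$.

**Step 3: a matching.** Each $f_x$ is a linear combination of monomials $\big(\prod_{i\in N}y_i\big)c^\lambda$. Here $N\subseteq[d]$ has size at most $k+j$, and $c^\lambda$ is one of the $\binom{k+j}k$ monomials of degree at most $k$ in $j$ variables. Let $M$ be the matrix with rows $(N,\lambda)$, columns $x'\in\mathcal X_j$, and entries
$$M_{(N,\lambda),x'}=\Big(\prod_{i\in N}x_i'\Big)\,c(x')^\lambda .$$
The rows of the matrix in Step 2 lie in the row space of $M$, so $M$ has full column rank. Choose a nonsingular square submatrix that uses all columns, and a nonzero term in the expansion of its determinant. This term assigns distinct rows $(N(x),\lambda(x))$ to the columns $x$, each with a nonzero entry. A nonzero entry requires $x_i=1$ for all $i\in N(x)$. ∎

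### Proof of Theorem 1

*(i)* Let $J$ be the number of errors. Apply Lemma 2 for each $j$, and write $N=N(X)$ and $\lambda=\lambda(X)$. The triple $(J,N,\lambda)$ determines $X$. With $u_i=\mathbb P(i\in N)$,
$$H(X)\le H(J)+H(N)+H(\lambda\mid J)\le\log(d+1)+\sum_ih(u_i)+\mathbb E\,g(k,J).$$
By concavity, $\mathbb E\,g(k,J)\le g(k,r)$.

Lemma 2 also gives $u_i\le p_i$ and $\sum_iu_i\le k+r$. The function $u\mapsto h(u)-h'(t)u$ increases on $[0,t]$ and decreases afterwards, so its maximum on $[0,p_i]$ is at $s_i$. Therefore
$$h(u_i)\le h(s_i)+h'(t)(u_i-s_i).$$
Summing over $i$ and using $h'(t)\ge0$ proves the claim.

*(ii)* For $j=0$ there is only one label, so $x\mapsto N(x)$ is injective on $\mathcal X_0$. The indicator vector of $N(x)$ has at most $k$ ones and is obtained from $x$ by turning ones into zeros. By independence and $p_i\le1/2$, it is at least as likely as $x$. Summing over $\mathcal X_0$ gives the bound. The stated ranking and policy recover every $x$ with $|x|\le k$. ∎

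### Tools for the constructions

The three constructions share the following setup, under Assumption 1.

**Blocks.** Fix an integer $B$. Let $L=7+\lceil1/\alpha\rceil$ and $n=\lfloor d/(B+L)\rfloor$. Sort the features by their means and deal the first $(B+L)n$ of them in rotation into $B+L$ piles. The first $B$ piles are *blocks* $1,\dots,B$. All other features form the *header*, or block $0$. As $d\to\infty$, the empirical distribution of means in each of the blocks $1,\dots,B$ converges to $F$.

Each policy below highlights $n$ features in the header and at most $\alpha n$ in each other block. This is feasible for large $d$, because $(1+B\alpha)/(B+L)<\alpha$. The header contributes at most $L/(B+L)+o(1)$ to the risk per feature.

**Codebooks.** Fix $t\in(0,1/2)$ and let $s_i=\min(p_i,t)$. Within a block, take independent variables
$$U_i\sim\text{Bernoulli}\Big(\frac{p_i-s_i}{1-2s_i}\Big),\qquad W_i\sim\text{Bernoulli}(s_i).$$
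Their sum modulo two, $U\oplus W$, has the distribution of $X$ on that block. Say that $u$ *fits* $x$ if each of the four counts $\#\{i:x_i=a,\ u_i=a'\}$ is within $n^{2/3}$ of its expectation under this coupling. If $u$ fits $x$, the two vectors disagree on $n\nu(t)+o(n)$ features, uniformly over such pairs.

The next lemma is Shannon's (1959) covering argument.

**Lemma 3 (Covering).** *Each block $b\ge1$ has a set $\mathcal C_b\subseteq\{0,1\}^n$ with $\log|\mathcal C_b|\le n\rho(t)+o(n)$ such that, with probability $1-o(1)$, some member of $\mathcal C_b$ fits $X$ on that block.*

*Proof.* Under the coupling, let $\imath(x,u)=\log[\mathbb P(x\mid u)/\mathbb P(x)]$. This is a sum of $n$ independent terms with uniformly bounded variance. Its mean is $\mu=\sum_i[h(p_i)-h(s_i)]=n\rho(t)+o(n)$.

Let $G$ be the event that $U$ fits $X$ and $\imath\le\mu+n^{2/3}$. By Chebyshev's inequality, $\mathbb P(G)\to1$. So with probability $1-o(1)$, $X$ takes a value $x$ with $\mathbb P(G\mid x)\ge1/2$.

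On $G$ we have $\mathbb P(u)=\mathbb P(u\mid x)2^{-\imath(x,u)}\ge\mathbb P(u\mid x)2^{-\mu-n^{2/3}}$. An independent copy of $U$ therefore fits such an $x$ with probability at least $2^{-\mu-n^{2/3}-1}$. Among $\lceil n2^{\mu+n^{2/3}+1}\rceil$ independent copies, none fits with probability at most $e^{-n}$. Some realization of these copies is the required set. ∎

**Lemma 4 (Labeling).** *Let $\Omega$ and $\mathcal C$ be finite sets. Let $\mathcal F$ be a family of subsets of $\Omega$, called menus, each with more than $|\mathcal C|\ln(|\mathcal C||\mathcal F|)$ elements. Then some map $\Omega\to\mathcal C$ sends every menu onto $\mathcal C$.*

*Proof.* Under a uniformly random map, a menu $A$ misses a given label with probability at most $e^{-|A|/|\mathcal C|}<1/(|\mathcal C||\mathcal F|)$. Take a union bound. ∎

In each application $|\mathcal F|$ and $|\mathcal C|$ are $2^{O(n)}$. It therefore suffices that every menu exceed $|\mathcal C|$ by a factor $2^{cn}$ for some fixed $c>0$.

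**The header.** We have $\binom{3n}n\ge2^{2.7n}$ for large $n$. So Lemma 4 gives a map $\chi=(\chi_1,\chi_2)$ from subsets of the header to $\{0,1\}^n\times\{0,1\}^n$ with the following property: every set of at least $3n$ header features has an $n$-element subset with any prescribed label.

**The good event.** With probability $1-o(1)$, the header contains at least $3n$ zeros and each block $b\ge1$ has a fitting codeword $u^b\in\mathcal C_b$. On this event we fix such codewords and highlight a set $I_0$ of $n$ header zeros with $\chi(I_0)=(u^1,u^2)$. Off this event we highlight nothing, which adds $o(1)$ to the risk per feature.

### Proof of Theorem 2

If $\alpha\ge\bar p$, rank instances by their number of ones and highlight surprises. The risk is $\mathbb E(|X|-k)_+=o(d)$. From now on let $\alpha<\bar p$.

**The solution of (1).** Let $t_{\max}$ be the largest point in the support of $F$. On $[0,t_{\max}]$, the function $\nu$ is continuous and strictly increasing from $0$ to $\bar p$. The function $\rho$ is continuous, nonincreasing, and positive except at $t_{\max}$. Both are constant beyond $t_{\max}$.

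Hence $\rho(t)-g(\alpha,\nu(t)-\alpha)$ is positive where $\nu(t)=\alpha$, negative from $t_{\max}$ on, and strictly decreasing in between. It has a unique zero $t^*$, and $t^*<t_{\max}$. Put $D^*=\nu(t^*)-\alpha$.

**Lower bound.** Suppose $V_d^T\to D<D^*$ along a subsequence. Apply Theorem 1(i) to the optimal ranking and policy with $t=t^*$, divide by $d$, and pass to the limit. Since $H(X)=\sum_ih(p_i)$,
$$\rho(t^*)\le h'(t^*)(D-D^*)+g(\alpha,D)<g(\alpha,D^*).$$
This contradicts (1).

**Upper bound: the policy.** Fix $t\in(t^*,t_{\max})$, so that $g(\alpha,\nu(t)-\alpha)>\rho(t)$. When a codeword fits a block, the set on which they disagree has $2^{n\,g(\alpha,\nu(t)-\alpha)+o(n)}$ subsets of size $\lfloor\alpha n\rfloor$. For $1\le b<B$, apply Lemma 4 to these menus. It gives a map $\phi_b$ from all subsets of block $b$ to $\mathcal C_{b+1}$ that sends every menu onto $\mathcal C_{b+1}$. Put $\phi_0=\chi_1$.

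On the good event, highlight in block $b$ a set $I_b$ of $\lfloor\alpha n\rfloor$ features on which $x$ and $u^b$ disagree. For $b<B$, choose it so that $\phi_b(I_b)=u^{b+1}$.

**Upper bound: the ranking.** For any instance $z$, let $A_0(z)$ be its set of zeros in the header. For $b\ge1$, let $A_b(z)$ be the set of features in block $b$ on which $z$ differs from $\phi_{b-1}(A_{b-1}(z))$. The map $z\mapsto(A_0,\dots,A_B)$ is a bijection between instances and tuples of subsets. Rank instances lexicographically by $(|A_0|,\dots,|A_B|)$, smaller first, with arbitrary ties.

Let $z^*$ be the instance with $A_b(z^*)=I_b$ for all $b$. On block $b\ge1$ it equals $u^b$ with the features in $I_b$ flipped, and its header zeros are $I_0$. So it agrees with the message.

Let $z\neq z^*$ also agree with the message, and let $b$ be the first index with $A_b(z)\ne I_b$. The reference vector for block $b$ is then the same for $z$ and $z^*$, and every value highlighted in block $b$ contradicts it. So $A_b(z)\supsetneq I_b$, and $z^*\prec z$.

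The agent therefore chooses $z^*$ and makes $n(\nu(t)-\alpha)+o(n)$ errors in each block $b\ge1$. Thus
$$\limsup_d V_d^T\le\nu(t)-\alpha+\frac L{B+L}.$$
Let $B\to\infty$ and $t\downarrow t^*$. ∎

### Proof of Proposition 1

Define $\Gamma$ on $[0,1/4]$ by $\Gamma(\pi(1-\pi))=h(\pi)$. The Taylor series of $h$ at $1/2$ gives
$$\Gamma(v)=1-\frac1{\ln2}\sum_{l\ge1}\frac{(1-4v)^l}{2l(2l-1)}.$$
So $\Gamma$ is concave and increasing, with $\Gamma(0)=0$.

**Lower bound.** Let $\alpha\le\alpha_S$, so that $k/d<1/2$ for large $d$. Fix a policy. Write the message as $Y\in\{0,1,*\}^d$, and let $a=\mathbb E|I|/d\le k/d$ and $\pi_i=\mathbb E[X_i\mid Y]$. The risk is $\mathbb E\sum_{i\notin I}\pi_i(1-\pi_i)$, which we write as $d(1-a)\delta(1-\delta)$ with $\delta\le1/2$. By concavity of $h$ and $\Gamma$,
$$d\,h(p)=H(X)\le\sum_iH(Y_i)+\mathbb E\sum_{i\notin I}h(\pi_i)\le d\big[h(a)+a+(1-a)h(\delta)\big].$$
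The bracket increases in $a$ on $[0,1/2]$, so we may replace $a$ by $k/d$. Then (3) gives $\liminf\delta\ge\delta_S$, and the lower bound follows.

**Upper bound.** By monotonicity in $k$, it suffices to treat $\alpha\le\alpha_S$. For $\delta\in[0,1/2)$, set
$$t=\frac\alpha2+(1-\alpha)\delta<\frac12,\qquad\gamma=g\Big(\frac\alpha2,\ t-\frac\alpha2\Big)+g\Big(\frac\alpha2,\ 1-t-\frac\alpha2\Big)>0.$$
Computing the entropy of $\big(\frac\alpha2,\ (1-\alpha)\delta,\ \frac\alpha2,\ (1-\alpha)(1-\delta)\big)$ in two ways gives
$$h(t)+\gamma=h(\alpha)+\alpha+(1-\alpha)h(\delta).\tag{4}$$
At $\delta=\delta_S$, this implies $h(t)<h(p)$ and hence $t<p$. Take $\delta$ slightly above $\delta_S$. Then $t<p$ still holds, so $\nu(t)=t$, and (4) gives $\gamma>h(p)-h(t)=\rho(t)$.

In block $b$, highlight $\lfloor\alpha n/2\rfloor$ features on which $x$ disagrees with $u^b$, and equally many on which it agrees. There are $2^{n\gamma+o(n)}$ ways to do so. By Lemma 4, we can choose the highlighted set so that a fixed labeling of it equals $u^{b+1}$. On the good event, the message then determines every $u^b$.

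Consider the rule that copies the highlighted values and otherwise forecasts $\delta$ where $u_i^b=0$ and $1-\delta$ where $u_i^b=1$. Its loss in each block is
$$(1-\alpha)\delta n\cdot(1-\delta)^2+(1-\alpha)(1-\delta)n\cdot\delta^2+o(n)=(1-\alpha)\delta(1-\delta)\,n+o(n).\tag{5}$$
The sophisticated agent does at least as well in expectation. Let $B\to\infty$ and $\delta\downarrow\delta_S$.

**Comparison with the greedy rule.** For $\alpha_S\le\alpha<p$ the claim is immediate. For $\alpha<\alpha_S$, write $(p-\alpha)(1-p)=(1-\alpha)\delta_G(1-\delta_G)$ with $\delta_G\le1/2$. Concavity of $\Gamma$ gives $(1-\alpha)h(\delta_G)\ge(1-\alpha/p)h(p)$. Concavity of $h$ gives $h(\alpha)\ge(\alpha/p)h(p)$. So $h(\alpha)+\alpha+(1-\alpha)h(\delta_G)>h(p)$, and $\delta_G>\delta_S$. ∎

### Proof of Theorem 3

By (3), the condition on $\alpha$ says that $\alpha<\alpha_S$ and $\delta_S\ge1/3$. It holds for $\alpha\le0.01$ because $h(0.01)<0.0808<0.99\,(1-h(1/3))$. Since $V_d^N\ge V_d^S$, only the upper bound needs proof.

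Fix $\delta\in(\delta_S,1/2)$ and put $\eta=3\delta-1\in(0,1/2)$. Define $t$ and $\gamma$ as in the previous proof, so that $\gamma>\rho(t)$ by (4). Take $B$ divisible by three and let $\kappa=\lfloor\alpha n/4\rfloor$.

**Step 1: the policy.** On the good event, divide block $b$ into four classes according to the pair $(x_i,u_i^b)$. The two classes of disagreement have size $tn/2+o(n)$. The two classes of agreement have size $(1-t)n/2+o(n)$. We highlight exactly $\kappa$ features from each class.

Let $I_b^0$ and $I_b^1$ be the highlighted zeros and ones in block $b$. They can be chosen separately, each in $2^{n\gamma/2+o(n)}$ ways. For $b\ge3$, the pair $(I_{b-2}^1,I_{b-1}^0)$ therefore ranges over a menu of size $2^{n\gamma+o(n)}$. Lemma 4 gives a map $\psi_b$ into $\mathcal C_b$, defined on all pairs of subsets of blocks $b-2$ and $b-1$, that sends each such menu onto $\mathcal C_b$. Choose the highlights so that
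$$\psi_b(I_{b-2}^1,I_{b-1}^0)=u^b\qquad(3\le b\le B).$$
No set appears in two of these constraints, so they can all be met. Sets that appear in none are chosen arbitrarily from the allowed ones.

**Step 2: the prior.** For $\varepsilon\in(0,1/2)$ and $\omega\in\mathbb Z/3\mathbb Z$, define a distribution $Q_\omega$ in two stages.

First draw the *rigid* features independently, each differing from its default with probability $\varepsilon$. They are:

- the header, with default one;
- the blocks $b\ge1$ with $b\equiv\omega-1$, with default one;
- the blocks $b\ge1$ with $b\equiv\omega-2$, with default zero.

Then draw each block $b\ge1$ with $b\equiv\omega$ by flipping the coordinates of a center vector independently with probability $\eta$. For $b\in\{1,2\}$, the center is $\chi_b(\text{zeros of the header})$. For $b\ge3$, it is $\psi_b(\text{ones of block }b-2,\ \text{zeros of block }b-1)$.

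Let $Q=(Q_0+Q_1+Q_2)/3$. This prior has full support.

**Step 3: the posterior.** Fix $d$ and a message sent on the good event, and let $\varepsilon\to0$. Under each $Q_\omega$, the message shows exactly $e=n+2\kappa\cdot2B/3$ rigid features that differ from their defaults. The configuration in which all other rigid features take their defaults has probability $\varepsilon^e(1+O(\varepsilon))$. All other configurations consistent with the message have total probability $O(\varepsilon^{e+1})$.

In the leading configuration, the header zeros are $I_0$. For $b\equiv\omega$ with $b\ge3$, the ones of block $b-2$ are $I_{b-2}^1$ and the zeros of block $b-1$ are $I_{b-1}^0$. So the center of every block $b\equiv\omega$ is $u^b$. In such a block, the message shows $2\kappa$ agreements and $2\kappa$ disagreements with the center. Hence
$$Q_\omega(X_I=x_I)=\varepsilon^e\big(\eta(1-\eta)\big)^{2\kappa B/3}\big(1+O(\varepsilon)\big).$$
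The leading term does not depend on $\omega$, so the three posterior weights tend to $1/3$.

Take an unhighlighted feature $i$ in block $b\ge1$. Its conditional means under the three components tend to $0$, $1$ and $\eta+(1-2\eta)u_i^b$, in some order. The naive forecast therefore tends to
$$\frac{1+\eta+(1-2\eta)u_i^b}{3}=\begin{cases}\delta,&u_i^b=0,\\ 1-\delta,&u_i^b=1.\end{cases}$$
This is the rule evaluated in (5), and the policy again highlights $\alpha n/2+O(1)$ agreements and as many disagreements in each block.

For each $d$ there are finitely many messages, and $V_d^N$ is an infimum over priors. We may therefore let $\varepsilon\to0$ before $d\to\infty$, which gives
$$\limsup_d V_d^N\le(1-\alpha)\delta(1-\delta)+\frac L{B+L}.$$
Let $B\to\infty$ and $\delta\downarrow\delta_S$. ∎
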